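# A Quasi-Polynomial Approximation Scheme for Multicommodity Flow Interdiction on Directed Planar Networks with Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Fan measure the vulnerability of a directed multicommodity network by $F(R)$, the demand left unsatisfied by the worst interdiction of cost at most $R$. Their model has capacities and interdiction costs on nodes and arcs, and interdiction is binary or continuous. We approximate this model on planar networks, and on networks embedded in any fixed surface, without exceeding the budget. For a network of size $n$ with $t$ terminal nodes, we find for every budget a plan under which the satisfied demand is at most $1+\varepsilon$ times the minimum. The running time is $\exp((t\log n/\varepsilon)^{O(1)})$ times a polynomial in the input length. For $K$ commodities with arbitrarily many terminals, the same bound with $K$ in place of $t$ suffices to locate the first critical budget $R_a$, up to a tolerance of $\varepsilon$ times the total demand. Both results follow from a structure theorem: some nearly optimal dual solution has small treewidth after its constant regions are contracted. A tolerance in the demand is necessary. We prove that $R_a$ is NP-hard to approximate within any constant factor below 2, even on planar networks with 21 commodities and interdiction costs equal to capacities.

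**Keywords** Multicommodity flow · Interdiction · Critical budget · Planar network · Approximation scheme

## 1 Introduction

Network interdiction asks how far an adversary with limited resources can reduce the performance of a network. Its flow version goes back to Wollmer [1] and is a standard model for the vulnerability of supply and communication systems.

The problem is difficult already for one commodity. Wood [2] proved strong NP-hardness. Chestnut and Zenklusen [3] gave an approximation ratio linear in the number of nodes for undirected networks, and showed that a subpolynomial ratio would yield one for densest subgraph. Planar networks are more tractable. Phillips [4] obtained a pseudo-polynomial algorithm and a fully polynomial approximation scheme for one source and one destination. Zenklusen [5] handled directed planar networks with node capacities and node removals. He also computed, in pseudo-polynomial time, the least budget that makes one planar commodity with many sources and destinations infeasible.

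For several commodities, Lim and Smith [6] developed exact and heuristic methods. Zhang and Fan [7] treated the budget as a variable. They introduced the unsatisfied demand $F(R)$ and the critical budgets $R_a$ and $R_b$, at which losses begin and become total. They evaluated $F$ by mixed integer programming, identified $R_b$ with a minimum multicut, and gave a lower bound for $R_a$ when costs equal capacities. Much is known about the endpoint $R_b$. Colin de Verdière [8] solved undirected multicut on a fixed surface with a fixed number of terminals. Kawarabayashi and Sidiropoulos [9] and Chekuri and Jain [10] gave polylogarithmic approximations in planar digraphs.

However, we know of no approximation scheme for the rest of the curve on directed planar networks with two or more commodities. The methods of [4, 5] depend on the fact that a minimal cut is one dual cycle. A multicommodity flow is limited by a length function, which can be spread over the whole network. In general graphs such a certificate need not survive contraction to bounded size, exactly [11] or approximately [12]. Directions add another obstacle. A dual potential may fall along an arc of very large capacity at no cost, while a small perturbation that makes it rise is arbitrarily expensive.

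In this paper we give a quasi-polynomial approximation scheme for the unsatisfied-demand model of [7], on any fixed surface, when the number of terminals is fixed or polylogarithmic (Theorem 1). The budget is respected exactly, and the error is relative to the demand that remains satisfied. For $R_a$, with a small tolerance in the demand, only the number of commodities has to be small (Theorem 2). Without this tolerance, no constant factor below 2 is achievable in polynomial time unless P = NP (Theorem 3).

The main new step is a way to round dual potentials near a separator while respecting directions. We add to every potential a small rounded multiple of the sum of all potentials, whose downward steps cancel the jumps caused by the rounding. The surrounding framework uses known ideas. Coarsening a solution along recursive separators originates with Arora [13]. The use of square-root separators to keep this cheap follows Cohen-Addad, Le, Pilipczuk and Pilipczuk [14], who treat undirected metrics. Our dynamic program superposes partial solutions, as that of Dreyfus and Wagner [15] does.

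Section 2 gives the model and states the results. Section 3 proves the structure theorem, and Section 4 applies it to the budget analysis. Section 5 concludes, and the hardness proof is in Appendix A.

## 2 Models and Results for Network Interdiction on a Surface

### 2.1 Model of unsatisfied demands

Let $G=(N,A)$ be a directed network and $n=|N|+|A|$. Nodes and arcs are called *elements*. Each element $g$ has a rational capacity $u_g\ge0$ and interdiction cost $q_g>0$. Commodity $k\in\{1,\dots,K\}$ has supplies $s_i^k$ on a set $S(k)$ and demands $d_j^k$ on a disjoint set $D(k)$, with equal totals. The nodes in these sets are the *terminals*, and $\bar d>0$ is the total demand.

As in [7], a node capacity limits the outflow of the node. Thus a directed path *uses* its arcs and all its nodes except the last. For lengths $\ell\ge0$ on the elements, $\mathrm{dist}_\ell(i,j)$ is the least total length of the elements used by a path from $i$ to $j$.

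A *plan* $y$ has entries $y_g\in\{0,1\}$ in the binary model and $y_g\in[0,1]$ in the continuous model. It costs $q\cdot y$ and leaves capacities $u^y_g=u_g(1-y_g)$. Let $\Phi(y)$ be the largest demand that can then be satisfied, and put

$$\Phi^*(R)=\min_{q\cdot y\le R}\Phi(y),\qquad F(R)=\bar d-\Phi^*(R),\qquad R_a=\inf\{R\ge0:F(R)>0\}.$$

This $F$ is the function defined by formulation (8) of [7]. Duality for the path formulation gives

$$\Phi(y)=\min_{\ell,\alpha,\beta\ge0}\Big\{u^y\cdot\ell+\sum_{k,i}s_i^k\alpha_i^k+\sum_{k,j}d_j^k\beta_j^k\ :\ \alpha_i^k+\mathrm{dist}_\ell(i,j)+\beta_j^k\ge1\Big\},\tag{1}$$

with one constraint for each $k$, $i\in S(k)$ and $j\in D(k)$.

We assume that $G$ is given with an embedding in a fixed surface of Euler genus $\mathrm{eg}$. Implicit constants may depend on $\mathrm{eg}$. We add arcs of capacity zero to connect $G$, and a reverse arc of capacity zero beside each arc. Every node then has an entering arc. Passing to a surface of smaller genus if necessary, we may assume that all faces are disks.

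Let $S$ be a set of elements, $g_0\notin S$ and $R\ge q(S)$. The plan $y(S,g_0,R)$ destroys $S$. In the continuous model it also spends as much as possible of the remaining budget on $g_0$. Some optimal plan has this form [6, 7]. Indeed, $\Phi$ is concave by (1), and a vertex of the budget polytope has at most one fractional entry. If there is no such entry, we take $g_0$ to be an added arc.

### 2.2 Approximation results

Throughout, $0<\varepsilon\le1$. We write $\mathcal T(x)$ for $\exp((x\log n/\varepsilon)^{O(1)})$ times a polynomial in the input length. All algorithms are deterministic, and all three theorems hold for both interdiction models.

**Theorem 1** *Let $G$ be embedded in a fixed surface and have $t$ terminals. For every $R\ge0$, a plan $y$ with*

$$q\cdot y\le R\qquad\text{and}\qquad\Phi(y)\le(1+\varepsilon)\Phi^*(R)$$

*can be found in time $\mathcal T(t)$. It is chosen from one list of pairs $(S,g_0)$ that serves all budgets and all commodities on the same terminals.*

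In particular, $F(R)$ is determined up to an error of $\varepsilon(\bar d-F(R))$, and for $R\ge R_b$ the plan stops every delivery.

**Theorem 2** *Let $G$ be embedded in a fixed surface and have $K$ commodities, with any number of terminals. In time $\mathcal T(K)$ one can compute $\tilde R\ge R_a$ such that $F(R)\le\varepsilon\bar d$ for all $R<\tilde R$.*

**Theorem 3** *For every fixed $0<\eta<1$, it is NP-hard to approximate $R_a$ within a factor $2-\eta$. This holds for planar networks with 21 commodities, one source and one destination per commodity, polynomially bounded integer data, and $q=u$. Unless P = NP, the guarantees of Theorems 1 and 2 cannot be achieved on these networks in time polynomial in the input length and $1/\varepsilon$.*

### 2.3 Labelings

To treat nodes and arcs together without losing the embedding, we use an undirected bipartite multigraph $B$. Replace each arc $e=(i,j)$ by a path $i,e^-,e,e^+,j$, and call $e^-,e^+$ *ports*. In each face, place a dummy node of capacity zero and join it to every occurrence of a port on the boundary. Dummy nodes count as elements of $B$. Every edge of $B$ joins a port to an element, and every face has length four. From now on $n=|V(B)|+|E(B)|$, which changes $n$ by a constant factor.

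Let $Z(g)$ be the set of ports adjacent to $g$. Fix an *anchor edge* at $g$, and call its port $a_g$. For an arc, put $Z^\pm(e)=\{e^\pm\}$. For a node, dummy or not, put $Z^\pm(g)=Z(g)$. For a real function $\phi$ on the ports, define its *rise* and its *oscillation* at $g$ by

$$\nabla_g\phi=\Big(\max_{Z^+(g)}\phi-\min_{Z^-(g)}\phi\Big)^+,\qquad \mathrm{osc}_g\phi=\max_{Z(g)}\phi-\min_{Z(g)}\phi .$$

Fix positive integers $\kappa$ and $H$. A *labeling* $\pi$ assigns a vector in $\{0,\dots,H\}^\kappa$ to each port. For an element $g$, put

$$\mathrm{len}_g(\pi)=\max_k\nabla_g\pi_k,\qquad \pi_k(g)=\min_{Z^-(g)}\pi_k .$$

The element is *flat* if $\pi$ is constant on $Z(g)$. The *width* of $\pi$ is the treewidth of the graph obtained from $B$ by contracting all edges at flat elements.

A *potential for $\ell$* is a map $p:N\to\mathbb R^\kappa$ with $p_k(j)-p_k(i)\le\ell_i+\ell_e$ for every arc $e=(i,j)$ and every $k$.

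**Lemma 1** *If $p:N\to[0,1]^\kappa$ is a potential for $\ell$, then some labeling $\pi$ satisfies $\mathrm{len}_g(\pi)\le H\ell_g$ for $g\in N\cup A$ and $\|\pi(i)-Hp(i)\|_\infty\le n$ for $i\in N$.*

*Proof.* Put $\bar\ell=\lfloor H\ell\rfloor$ and $\bar p_k(j)=\min_i\{\lfloor Hp_k(i)\rfloor+\mathrm{dist}_{\bar\ell}(i,j)\}$. This is a nonnegative potential for $\bar\ell$, and $Hp-n\le\bar p\le Hp$. For $e=(i,j)$, set $\pi_k(e^+)=\bar p_k(j)$ and $\pi_k(e^-)=\min\{H,\bar p_k(i)+\bar\ell_i\}$. Then $\mathrm{len}_g(\pi)\le\bar\ell_g$. Every node has an entering arc, so $\pi(i)=\bar p(i)$. □

The following structure theorem is the basis of both algorithms.

**Theorem 4** *Let $c\ge0$ be weights on the elements and $b\ge0$ weights on the nodes. For every labeling $\pi$ there is a labeling $\pi'$ of width $(\kappa\log(nH)/\varepsilon)^{O(1)}$ such that*

$$\sum_gc_g\,\mathrm{len}_g(\pi')\le(1+\varepsilon)\sum_gc_g\,\mathrm{len}_g(\pi),\qquad \sum_{g\in N}b_g\|\pi'(g)-\pi(g)\|_\infty\le\varepsilon H\sum_{g\in N}b_g .$$

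## 3 Structure of Nearly Optimal Dual Solutions

### 3.1 Coarsening a labeling along paths

Fix a labeling $\pi$ and write

$$\ell_g=\mathrm{len}_g(\pi),\qquad\omega_g=\sum_k\mathrm{osc}_g\pi_k,\qquad\psi=2\sum_k\pi_k .$$

Give every edge at $g$ the length $\omega_g$, and let $\mathrm{dist}$ be the resulting undirected distance in $B$. For a node, $\omega_g\le\kappa\ell_g$. For an arc, $\omega_g$ can be large even when $\ell_g=0$. Nevertheless, every function $h$ that is 1-Lipschitz for $\mathrm{dist}$ satisfies

$$\mathrm{osc}_g(\psi\pm h)\le4\omega_g,\qquad\nabla_g(\psi\pm h)\le4\kappa\ell_g .\tag{2}$$

The first bound holds because the ports of $g$ are within distance $2\omega_g$ of each other. It implies the second for nodes. For an arc $e$, put $\Delta_k=\pi_k(e^+)-\pi_k(e^-)$. The increase of $\psi\pm h$ along $e$ is at most $2\sum_k(\Delta_k+|\Delta_k|)\le4\kappa\ell_e$.

Let $L=\lceil\log_2(n\kappa H)\rceil$, and let $\delta>0$ be such that $1/\delta$ is an integer and $17\kappa\delta L\le1$. For $0\le i<L$, put $\rho_i=2^i$ and $\lambda_i=\rho_i/\delta$.

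Given a nonempty set $Y\subseteq V(B)$, write $r(v)=\mathrm{dist}(v,Y)\le n\kappa H$. A *radial path* is a subpath of a shortest path to $Y$. For a family $\mathcal Q$ of radial paths, let $U_i$ be the set of their vertices with $32\lambda_i\le r(v)<64\lambda_i$. An element $g$ is *exposed at level $i$* if $\mathrm{dist}(a_g,U_i)\le4\lambda_i$. This forces $28\lambda_i\le r(a_g)<68\lambda_i$, so it happens at no more than two levels. An element is *unexposed* if it is exposed at no level.

**Lemma 2** *There is a random labeling $\pi'$ with the following properties.*

*(i) Every flat element remains flat.*

*(ii) Every element satisfies $\mathbb E\,\mathrm{len}_g(\pi')\le8\kappa^2\ell_g$. An unexposed element satisfies $\mathbb E(\mathrm{len}_g(\pi')-\ell_g)^+\le17\kappa\delta L\,\ell_g$.*

*(iii) An unexposed node satisfies $\mathbb E\|\pi'(g)-\pi(g)\|_\infty\le8\kappa\delta LH$.*

*(iv) On each path of $\mathcal Q$, the expected number of elements that are not flat under $\pi'$ is at most $10^3\kappa^3L/\delta$.*

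*Proof.* Choose independent uniform integers $0\le\theta_i<\lambda_i$ and $0\le\xi_i<\rho_i$. On the ports, define

$$h_i=\min\{\mathrm{dist}(\cdot,U_i),2\lambda_i\},\qquad f_i^\pm=\Big\lfloor\frac{\psi\pm h_i+\theta_i}{\lambda_i}\Big\rfloor,\qquad W_i=\{a:f_i^+(a)-f_i^-(a)\le2\}.$$

We have $|f_i^+-f_i^--2h_i/\lambda_i|<1$. Hence $W_i$ contains every port with $h_i\le\lambda_i$ and no port with $h_i=2\lambda_i$.

Write $[x]_i=\rho_i\lfloor(x+\xi_i)/\rho_i\rfloor$. Starting from $\pi^0=\pi$, set

$$\pi^{i+1}_k(a)=\rho_i\big(f_i^+(a)+f_i^-(a)\big)+\begin{cases}[\pi^i_k(a)]_i,&a\in W_i,\\ \pi^i_k(a),&a\notin W_i.\end{cases}\tag{3}$$

Here $\psi$ and $\mathrm{dist}$ always refer to the original $\pi$. Let $\sigma(x)=\sum_i2\rho_i\lfloor(x+\theta_i)/\lambda_i\rfloor$. We obtain $\pi'$ by subtracting $\sigma(0)$ from all coordinates of $\pi^L$ and truncating them to $[0,H]$. This last operation increases no rise and preserves flatness.

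For (i), the ports of a flat element are at distance zero, so all the functions above agree on them.

For (ii), rounding with a uniform shift is monotone and preserves differences in expectation. It therefore preserves rises and oscillations in expectation. By (2), the quantity $\zeta_i=\rho_i(\nabla_gf_i^++\nabla_gf_i^-)$ satisfies $\mathbb E\zeta_i\le8\kappa\delta\ell_g$.

Write $\ell^i=\mathrm{len}_g(\pi^i)$ and $\hat\ell^i=\mathrm{len}_g([\pi^i]_i)$. Then $\hat\ell^i\le\ell^i+\rho_i$ and $\mathbb E\hat\ell^i\le\kappa\,\mathbb E\ell^i$. Take $a\in Z^-(g)$ and $a'\in Z^+(g)$, and consider the difference $\pi_k^{i+1}(a')-\pi_k^{i+1}(a)$.

- If neither port is in $W_i$, it is at most $\ell^i+\zeta_i$.
- If both are in $W_i$, it is at most $\hat\ell^i+\zeta_i$.
- If exactly one is in $W_i$, it is at most $\ell^i+\rho_i(1+x_1+x_2)$, where $x_1,x_2$ are the changes of $f_i^+,f_i^-$ from $a$ to $a'$. These integers are not both zero, since $f_i^\pm$ determine membership in $W_i$. Hence $1+x_1+x_2\le2x_1^++2x_2^+$, and the difference is at most $\ell^i+2\zeta_i$.

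Suppose that $g$ is not exposed at level $i$. For an arc, the second case cannot occur, because $a_g\notin W_i$. For a node, the triangle inequality gives

$$h_i(a)<2\lambda_i\ \text{ for some }a\in Z(g)\quad\Longrightarrow\quad\lambda_i<\omega_g .\tag{4}$$

So in the second case $\rho_i<\delta\omega_g\le\kappa\delta\ell_g$. In all cases,

$$\ell^{i+1}\le\ell^i+2\zeta_i+\kappa\delta\ell_g .$$

The added term is nonnegative and has expectation at most $17\kappa\delta\ell_g$. This proves the bound for unexposed elements.

At a level where $g$ is exposed, the three cases give $\mathbb E\ell^{i+1}\le(\kappa+1)\mathbb E\ell^i+16\kappa\delta\ell_g$. There are at most two such levels, so for all $i$,

$$\mathbb E\ell^i\le(\kappa+1)^2(1+17\kappa\delta L)\ell_g\le8\kappa^2\ell_g .\tag{5}$$

For (iii), let $a$ be a port of an unexposed node. If $h_i(a)=2\lambda_i$, step (3) adds exactly the $i$th term of $\sigma(\psi(a))$. Otherwise its effect differs from that term by at most $2\rho_i$, and (4) gives $\rho_i<\kappa\delta H$. Summing a geometric series yields

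$$|\pi_k^L(a)-\pi_k(a)-\sigma(\psi(a))|\le4\kappa\delta H .$$

Also $0\le\sigma(\psi(a))-\sigma(0)\le\sigma(2\kappa H)-\sigma(0)$, and the last quantity has expectation $4\kappa\delta LH$. These bounds are uniform in $a$ and $k$, and truncation does not increase the error.

For (iv), fix $Q\in\mathcal Q$. The values of $r$ at consecutive elements $g,g'$ of $Q$ differ by $\omega_g+\omega_{g'}$. Thus the elements of $Q$ that are not flat under $\pi$ have distinct integer values of $r$. At most $32/\delta$ of them have $r<32\lambda_0$.

Next let $g\in Q\cap U_i$ be an element with $\omega_g\le\lambda_i$. All its ports lie in $W_i$. So $g$ is flat at the end unless $[\pi^i]_i$, or some $f_j^\pm$ with $j\ge i$, is nonconstant on $Z(g)$.

The construction does not depend on whether $g$ is regarded as an arc or a node. Applying (5) with $g$ regarded as a node gives $\mathbb E\,\mathrm{osc}_g\pi^i_k\le8\kappa^2\omega_g$. Together with (2), this bounds the probability that $g$ is not flat by

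$$\frac{8\kappa^3\omega_g}{\rho_i}+\sum_{j\ge i}\frac{8\omega_g}{\lambda_j}\le\frac{24\kappa^3\omega_g}{\rho_i}.$$

The same bound is trivial when $\omega_g>\lambda_i$. If $Q\cap U_i$ contains two or more elements, their weights $\omega_g$ sum to at most $32\lambda_i$. Each level therefore contributes at most $768\kappa^3/\delta$, and (iv) follows. □

### 3.2 Separators that expose little weight

Fomin, Golovach and Thilikos [17] proved the following for every class excluding a fixed apex graph as a minor, and hence for every fixed surface. There is a constant $C_0$ such that every connected graph in the class with treewidth at least $C_0k$ can be contracted to the uniformly triangulated $k\times k$ grid with one corner joined to all boundary vertices.

In that grid, a ball of radius $s$ that avoids the boundary has at most $(2s+1)^2$ vertices. Contraction does not increase distances. We thus obtain the following known bound, whose planar case is in [18].

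(∗) *A connected graph on a fixed surface whose vertices are all within $s\ge1$ edges of a set of $m$ vertices has treewidth $O(s\sqrt m)$.*

**Lemma 3** *Let $X\neq\emptyset$ be a union of disjoint paths of $B$, with each component of $B-X$ adjacent to at most $m$ of them. Let $\mu\ge0$ be weights on the elements, and put $\tau=C\sqrt m\log n$ for a suitable constant $C$. There are a set $Y$ and a family $\mathcal Q$ of disjoint radial paths in $B-X$ such that:*

*(i) Each component $P$ of $B-X$ contains at most $\tau$ paths of $\mathcal Q$. Removing them from $P$ leaves components with at most $|P|/2$ vertices.*

*(ii) The exposed elements carry at most a fraction $4L\tau/m$ of the total weight.*

*Proof.* Place the weight of each element $g$ at its port $a_g$. We first construct a density net in the sense of [19]. For a component $P$, consider closed balls for $\mathrm{dist}$ with center in $P$ and integer radius. Call such a ball *heavy* if its part in $P$ has weight greater than $\mu(P)/m$. In order of increasing radius, greedily select disjoint heavy balls. Fewer than $m$ are selected. Let $Y_P$ be their centers, and let $Y=X\cup\bigcup_PY_P$.

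A heavy ball with center $v$ and radius $s$ meets a selected ball of radius at most $s$, so $r(v)\le2s$. Consequently a ball with center $v\in P$ and radius less than $r(v)/2$ is not heavy. It also lies in $P$, so its weight is at most $\mu(P)/m$.

Take a shortest-path forest rooted at $Y$ and restrict it to $P$. Each root of the restriction belongs to $Y_P$ or is adjacent to $X$. The heavy-path decomposition [20] partitions $P$ into radial paths, so that the way from any vertex to its root meets at most $1+\log_2n$ of them.

Consider the subgraph induced by $P$ and the paths of $X$ adjacent to it. Contract each radial path and each path of $X$. In the resulting connected minor, every vertex is within $O(\log n)$ edges of a set of at most $2m$ vertices. By (∗), this minor has a tree decomposition with bags of size at most $\tau$. The removal of some bag leaves components that each represent at most half of $P$. Put the radial paths of that bag in $\mathcal Q$. This gives (i).

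For a selected path $Q\subseteq P$, split $Q\cap U_i$ by the value of $r$ into at most four subpaths of length less than $8\lambda_i$. The vertices within $4\lambda_i$ of one subpath lie in a ball of radius $12\lambda_i$ whose center has $r\ge32\lambda_i$. Their weight is therefore at most $\mu(P)/m$. Summing over subpaths, levels, paths and components gives (ii). □

### 3.3 Proof of Theorem 4

*Proof.* Put $J=\lceil5\log_2n\rceil$ and $\gamma=\varepsilon/(2J)$. Choose integers $1/\delta$ and $m$, both of size $(\kappa L/\varepsilon)^{O(1)}$, such that

$$17\kappa\delta L\le\gamma/8,\qquad64\kappa^2L\tau/m\le\gamma/8,\qquad1+J\tau\le m .$$

This is possible because $\tau=C\sqrt m\log n$. Let $\nu=8\cdot10^3\,\tau\kappa^3L/\delta$.

We perform $J$ rounds. After round $j$ we have a labeling and a union $X_j$ of disjoint paths, with two invariants. Each path contains at most $\nu$ nonflat elements, and each component of $B-X_j$ is adjacent to at most $1+j\tau$ paths. Initially $X_0$ is one vertex.

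In a round, let $\pi$ be the current labeling, $V=\sum_gc_g\mathrm{len}_g(\pi)$ and $\bar b=\sum_gb_g$, with $b_g=0$ outside $N$. Apply Lemma 3 to $X_j$ with

$$\mu_g=c_g\,\mathrm{len}_g(\pi)/V+b_g/\bar b,$$

omitting a term if its denominator is zero. The exposed weight is at most $8L\tau/m$. Now apply Lemma 2. Since a label changes by at most $H$, we obtain

$$\mathbb E\sum_gc_g\big(\mathrm{len}_g(\pi')-\mathrm{len}_g(\pi)\big)^+\le\frac{\gamma V}4,\qquad\mathbb E\sum_gb_g\|\pi'(g)-\pi(g)\|_\infty\le\frac{\gamma H\bar b}4 .$$

Say that a component $P$ *fails* if its selected paths contain more than $\nu$ nonflat elements in total. This has probability at most $1/8$. Put $\Psi=\sum_P|P|^2$. By three applications of Markov's inequality, some outcome has the two displayed sums at most $\gamma V$ and $\gamma H\bar b$, while the failed components contribute at most $\Psi/2$ to $\Psi$.

Fix such an outcome. Form $X_{j+1}$ by adding the selected paths of the components that did not fail. Both invariants persist, because flat elements stay flat. The new value of $\Psi$ is at most $3/4$ of the old one. Since $(3/4)^Jn^2<1$, we end with $X_J=V(B)$. The inequalities of the theorem follow from $(1+\gamma)^J\le1+\varepsilon$ and $J\gamma\le\varepsilon$.

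For each $j$ and each component $P$ of $B-X_j$, form a bag from $P\cap X_{j+1}$ and the neighbors of $P$ in $X_j$. Attach it to the bag of the component of the previous round that contains $P$, or to a root bag $X_0$ if $j=0$. This is a tree decomposition of $B$. Each bag is covered by at most $m$ of our paths. Contracting the edges at flat elements reduces each path to at most $2\nu+1$ vertices. The final width is therefore at most $m(2\nu+1)$. □

## 4 Interdiction Budget Analysis

### 4.1 Listing interdiction plans

A *balanced form* is a function $\Lambda(p)=\sum_{i\in N}\sum_k\Lambda_{ik}p_k(i)$ with rational coefficients, such that $\sum_i\Lambda_{ik}=0$ for each $k$ and $\sum_{i,k}|\Lambda_{ik}|\le2$.

**Theorem 5** *Given $G$ on a fixed surface and a nonempty set $I$ of balanced forms, one can compute in time $\mathcal T(\kappa|I|)$ a list of pairs with the following property. Let $y=y(S,g_0,R)$, and let $p:N\to[0,1]^\kappa$ be a potential for $\ell$. Then there are a listed pair $(S',g_0)$ with $q(S')\le q(S)$, lengths $\ell'\ge0$ and a potential $p'$ for $\ell'$ such that $y'=y(S',g_0,R)$ satisfies*

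$$u^{y'}\cdot\ell'\le(1+\varepsilon)\,u^y\cdot\ell,\qquad\Lambda(p')\ge\Lambda(p)-\varepsilon\quad(\Lambda\in I).$$

*Proof.* Put $H=\lceil8n/\varepsilon\rceil$. Apply Lemma 1, and then Theorem 4 with accuracy $\varepsilon/(8|I|)$, $c=u^y$ and $b_i=\sum_{\Lambda,k}|\Lambda_{ik}|$. This gives a labeling $\pi$ of width at most $w=(\kappa|I|\log n/\varepsilon)^{O(1)}$ with

$$\sum_gu^y_g\,\mathrm{len}_g(\pi)\le(1+\varepsilon/8)H\,u^y\cdot\ell,\qquad\Lambda(\pi)\ge H\Lambda(p)-\varepsilon H/2 .\tag{6}$$

The algorithm does not know $\pi$. It tries all choices of $g_0$ and of the largest capacity $u^*$ among elements outside $S\cup\{g_0\}$ with $\mathrm{len}_g(\pi)>0$. If there is no such element, $u^*=0$. Put $\chi=\varepsilon u^*/(4nH)$.

*Atoms.* An atom consists of an edge $ag$ of $B$, a vector $z\in\{-H,\dots,H\}^\kappa$ and a number $l\in\{0,\dots,H\}$. For all $k$ it must satisfy

$$z_k\ge0\ \text{ if }a\in Z^-(g),\qquad z_k\le l\ \text{ if }a\in Z^+(g).\tag{7}$$

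An atom on the anchor edge of an element $g\in(N\cup A)\setminus\{g_0\}$ is of one of two kinds.

- A *marked* atom has price $q_g$.
- An *unmarked* atom is allowed only if $l=0$ or $u_g\le u^*$. If $u_gl>0$, it has *load* $l\lceil u_g/\chi\rceil$.

All other prices and loads are zero.

The intended meaning of $z$ is $p(a)-p(g)$. As in [16], we transfer node weights to a spanning tree of $B$. This writes each balanced form as $\sum_ef_e\cdot z_e$, where $\|f_e\|_1\le2$ and $f_e=0$ off the tree. The *score* of an atom on $e$ for this form is $\lfloor n f_e\cdot z\rfloor$.

*Profiles.* By Euler's formula, the face boundaries and at most $\mathrm{eg}$ further cycles span the real cycle space of $B$. Fix such cycles. For a multiset of atoms, let $z_e$ and $l_e$ be the sums over its atoms on $e$. Its *profile* records:

1. for each face, the signed sum of $z_e$ around it, and at each of its two element corners the difference between the two values $l_e$;
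2. the signed sum of $z_e$ around each further cycle;
3. the total score for each form, the total load, and the value $l_e$ on the anchor edge of $g_0$.

Profiles are additive. For at most $n$ atoms, their entries are bounded in absolute value by a fixed polynomial in $n/\varepsilon$. Call a profile *sparse* if it obeys this bound and at most $w+\mathrm{eg}+4$ faces have a nonzero entry. There are $(n/\varepsilon)^{O(\kappa w+|I|)}$ sparse profiles.

*The algorithm.* For each sparse profile, store the cheapest multiset found so far. Begin with the empty multiset and the single atoms. In each of $n$ rounds, try all sums of two stored multisets. At the end, for each stored multiset, list $(S',g_0)$, where $S'$ is the set of elements with a marked atom. This takes time $\mathcal T(\kappa|I|)$.

*The labeling is represented.* On each edge $ag$ at a nonflat element, take the atom with $z=\pi(a)-\pi(g)$ and $l=\mathrm{len}_g(\pi)$. Mark the anchor atoms of elements of $S$. Call this multiset $\mathcal M$. On all omitted edges these values of $z$ and $l$ are zero, so the entries of types 1 and 2 vanish for $\mathcal M$.

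Let $\Gamma$ be the subgraph of the dual of $B$ formed by the edges that carry these atoms. Contract a spanning forest of the edges at flat elements. The resulting embedded multigraph has treewidth at most $w$, and its dual contains $\Gamma$. Mazoit [21] proved that the dual of a cellularly embedded graph has treewidth at most $1+\mathrm{eg}$ larger than that of the graph. Subdividing edges to remove loops and parallel edges raises the treewidth to at most $\max\{w,2\}$, and only duplicates dual edges. Hence $\Gamma$ has a tree decomposition with bags of size at most $w+\mathrm{eg}+4$.

Root the decomposition and assign each atom to a bag containing both of its faces. At each bag, add its own atoms and the totals of its children one at a time. A face outside the current bag has all or none of its atoms in the partial sum, so its entries vanish. Every partial sum is therefore sparse. By induction on the number of atoms, the algorithm stores a multiset $\mathcal M'$ with the profile of $\mathcal M$ and with price at most $q(S)$. In particular, $q(S')\le q(S)$ and $y'_{g_0}\ge y_{g_0}$.

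*Recovering lengths and a potential.* Consider the sums $z_e,l_e$ of $\mathcal M'$. They satisfy (7), which is preserved under addition. The corner entries vanish, so $l_e$ has a common value $\tilde\ell_g$ on all edges at $g$. All cycle sums vanish, so $z_{ag}=\tilde p(a)-\tilde p(g)$ for some function $\tilde p$ on $V(B)$. For an arc $e=(i,j)$, (7) gives in each coordinate

$$\tilde p(j)\le\tilde p(e^+)\le\tilde p(e)+\tilde\ell_e\le\tilde p(e^-)+\tilde\ell_e\le\tilde p(i)+\tilde\ell_i+\tilde\ell_e .$$

Thus $\tilde p$ is a potential for $\tilde\ell$. Scores were rounded down and $\mathcal M$ has at most $n$ atoms, so $\Lambda(\tilde p)\ge\Lambda(\pi)-1$.

Let $V=\sum_{g\notin S\cup\{g_0\}}u_g\mathrm{len}_g(\pi)$. Lengths are integers, so $V\ge u^*$. The two multisets have the same load, and hence

$$\sum_{g\notin S'\cup\{g_0\}}u_g\tilde\ell_g\le\chi\cdot\mathrm{load}\le V+\chi nH\le(1+\varepsilon/4)V .$$

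Also $\tilde\ell_{g_0}=\mathrm{len}_{g_0}(\pi)$. By (6), the lengths $\ell'=\tilde\ell/H$ and the potential $p'=\tilde p/H$ have the required properties. □

### 4.2 Unsatisfied demands for every budget

*Proof of Theorem 1.* Use one coordinate for each terminal $s$, and the forms $p_s(j)-p_s(s)$ for all terminals $s,j$. Compute the list of Theorem 5 with accuracy $\varepsilon/3$. For a given $R$, evaluate each affordable listed plan by linear programming and return the best.

Let $y=y(S,g_0,R)$ be optimal, and let $(\ell,\alpha,\beta)$ attain (1) for $y$. Apply Theorem 5 to $p_s=\min\{1,\mathrm{dist}_\ell(s,\cdot)\}$. For all terminals $s,j$,

$$\mathrm{dist}_{\ell'}(s,j)\ge p'_s(j)-p'_s(s)\ge\min\{1,\mathrm{dist}_\ell(s,j)\}-\varepsilon/3 .$$

So $(\ell',\alpha,\beta)/(1-\varepsilon/3)$ is feasible in (1), and

$$\Phi(y')\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\Phi(y)\le(1+\varepsilon)\Phi^*(R).\qquad\square$$

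### 4.3 Critical budget $R_a$

*Proof of Theorem 2.* Use one coordinate for each commodity, and the single balanced form

$$\Lambda(p)=\frac1{\bar d}\sum_k\Big(\sum_{j\in D(k)}d_j^kp_k(j)-\sum_{i\in S(k)}s_i^kp_k(i)\Big).$$

Compute the list of Theorem 5 with accuracy $\varepsilon/2$. Let $\tilde R$ be the infimum of the budgets at which some listed plan leaves demand unsatisfied. One linear program for each pair $(S',g_0)$ determines it. In the binary model this is a feasibility test. In the continuous model it minimizes the capacity needed at $g_0$ after $S'$ is destroyed. Clearly $\tilde R\ge R_a$.

Suppose that $F(R)>\varepsilon\bar d$. Take an optimal plan $y=y(S,g_0,R)$ and an optimal solution of (1), and put

$$p_k(v)=\min\Big\{1,\ \min_{i\in S(k)}\big(\alpha_i^k+\mathrm{dist}_\ell(i,v)\big)\Big\}.$$

Then $p_k(i)\le\alpha_i^k$ at sources and $p_k(j)\ge1-\beta_j^k$ at destinations. Thus $\bar d\Lambda(p)-u^y\cdot\ell\ge F(R)$. Since $u^y\cdot\ell\le\bar d$, Theorem 5 gives

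$$\bar d\Lambda(p')-u^{y'}\cdot\ell'\ge F(R)-\varepsilon\bar d>0 .$$

If all demands could be met under $y'$, summing potential differences over the flow paths would give $\bar d\Lambda(p')\le u^{y'}\cdot\ell'$. So $y'$ leaves demand unsatisfied, and $\tilde R\le R$. □

## 5 Conclusions

On a fixed surface and with few terminals, the whole budget curve of the directed multicommodity model can be approximated in quasi-polynomial time, with node and arc interdiction and with no excess cost. The first critical budget can be located, up to a tolerance in the demand, as soon as the number of commodities is small. Theorem 3 shows that this tolerance cannot be exchanged for a small relative error in the budget, unless NP has quasi-polynomial algorithms.

The exponents are large, so the results concern complexity and do not yet give a practical method. Three questions remain open here. The first is whether polynomial time is possible for fixed $t$ and $\varepsilon$. The second is whether Theorem 1 holds for few commodities with many terminals. The third concerns the model with transportation costs, whose dual constraints are not homogeneous and are not covered by our arguments.

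## A Proof of Theorem 3

*Proof.* Notation in this appendix is independent of Sections 3 and 4. A Label Cover instance has $h\ge2$ row variables and $h$ column variables, each taking one of $\sigma$ labels. It has $m$ constraints on distinct row–column pairs, and each constraint lists its allowed pairs of labels. Let OPT be the largest number of constraints satisfied by an assignment. For every $\eta'>0$ there is a $\sigma$ for which it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}\le\eta'm$ [22, 23]. We may assume that $m$ is large.

We build an undirected planar network with edge costs equal to capacities whose continuous critical budget is $2m-\mathrm{OPT}$. We direct it at the end.

*A twisted grid.* Let $\mathcal L$ be the lattice generated by $v_1=(2h,1)$ and $v_2=(-1,2h)$. Its nonzero vectors have $\ell_1$-norm at least $2h+1$. The quotient of the plane by the maps $x\mapsto\pm x+2v$, $v\in\mathcal L$, is a sphere. The integer grid therefore descends to a planar graph $G_0$, which has $4(4h^2+1)\le17h^2$ edges.

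The $\mathcal L$-translates of $[-h,h]^2$ and of $[h-1,h]\times[h,h+1]$ tile the plane. Cut each large square into its four quarters. In the quotient there are ten tiles: eight of side $h$ and two of side 1. Each of their twenty diagonals defines a commodity between its ends. The last commodity joins $0$ to $v_1+v_2$, which is identified with $v_1-v_2$.

With unit edge lengths, monotone grid paths between these ends are shortest in $G_0$. To see this, let $x,x'$ be opposite corners of a tile with side $s$ and center $c$. For $v\ne0$ we have $\|x-x'-2v\|_1>2s$. For every $v\in\mathcal L$ we have $\|x+x'-2v\|_1=2\|c-v\|_1\ge2s$. For the last commodity, the images of the endpoint are $iv_1+jv_2$ with $i,j$ odd. Their norm is $4h$ if $|i|=|j|=1$, and at least $4(2h-1)$ otherwise.

*The network.* The tile $Q=[0,h]^2$ maps injectively to the quotient. Refine it to a grid of $h\sigma\times h\sigma$ cells, so that each edge of $G_0$ in $Q$ becomes a path of $\sigma$ edges. Fine rows are indexed by a row variable and a label, $(i,a)$. Fine columns are indexed by a column variable and a label, $(j,b)$.

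For each tile, each of its diagonals and each of its cells, choose two monotone routes that agree except that they pass on opposite sides of the cell. In $Q$, use the fine cells. For the last commodity, choose one monotone route to $v_1+v_2$ and one to $v_1-v_2$. Send $M=2m\Theta$ units on each of these *main routes*, where $\Theta=100h^3\sigma^2$.

For each allowed pair $(a,b)$ of a constraint $(i,j)$, add a southwest–northeast *chord* $g$ in the cell of row $(i,a)$ and column $(j,b)$. Send one unit on a route $P_g$, obtained from a main route by replacing two sides of that cell by $g$.

Let each demand be the total amount sent for its commodity. Let each capacity be the total flow on the edge, plus $2m$ on one horizontal edge $e_0$ outside $Q$. Chords have capacity 1.

For lengths $\ell\ge0$, let $\mathrm{exc}(P)$ be the length of a route minus the distance between its ends. By linear programming duality, all demands can be met after capacities $w_e\le u_e$ are removed if and only if

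$$w\cdot\ell\le2m\,\ell_{e_0}+M\sum_{P\text{ main}}\mathrm{exc}(P)+\sum_g\mathrm{exc}(P_g)\qquad\text{for all }\ell\ge0.\tag{A.1}$$

Indeed, the right side equals $u\cdot\ell$ minus the sum of demands times distances.

*Upper bound.* Take an optimal assignment. A vertical fine edge gets length 1 if its row is chosen, and 0 otherwise. Treat horizontal fine edges and columns likewise. Edges outside $Q$ get length 1, and a chord gets the total length of the two sides it replaces.

Apart from the chords, which create no shortcuts, contracting the zero-length edges gives $G_0$ with some edges duplicated. All routes are therefore shortest, and the right side of (A.1) is $2m$. Remove the OPT chords of length 2, and $2m-2\,\mathrm{OPT}+\xi$ units from $e_0$, where $0<\xi\le1$. This violates (A.1) by $\xi$ and costs $2m-\mathrm{OPT}+\xi$.

*Lower bound.* Let $\sum_ew_e\le2m-\mathrm{OPT}$, and fix any $\ell\ge0$. Let $\nu$ be the largest excess of a main route. The four routes chosen for a cell show that its side lengths satisfy

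$$|(\ell_S-\ell_N)\pm(\ell_E-\ell_W)|\le\nu .$$

So opposite sides differ by at most $\nu$. Summing over fine cells, opposite sides of any cell of $G_0$ differ by at most $\sigma^2\nu$.

Translation by $2v_2$ identifies column $j$ of the integer grid with column $j-2$. Reflection identifies it with column $-j-1$. Hence all horizontal edges of $G_0$ are linked through opposite sides of cells, and likewise all vertical edges.

Put $\zeta=17h^2\sigma^2\nu$. Every horizontal edge of $G_0$ has length within $\zeta$ of $\ell_{e_0}$. Every vertical edge has length within $\zeta$ of some common value $x$. Comparing the two routes of the last commodity gives $2|x-\ell_{e_0}|\le\nu+8h\zeta$.

Let $X_{jb}$ be the largest length of a horizontal edge in fine column $(j,b)$. It exceeds the length of the bottom edge of that column by at most $h\sigma\nu$. Define $Y_{ia}$ in the same way for vertical edges in fine rows. With $z=\ell_{e_0}+\Theta\nu$, the preceding bounds give

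$$\sum_bX_{jb}\le z,\qquad\sum_aY_{ia}\le z,\qquad\ell_e\le z\ \text{ for every edge }e\text{ that is not a chord}.$$

Let $g$ be a chord in row $(i,a)$ and column $(j,b)$. Comparing $P_g$ with its main route gives $\ell_g\le X_{jb}+Y_{ia}+\mathrm{exc}(P_g)$.

Subject to the displayed bounds, the linear function $\sum_gw_g(X_{jb}+Y_{ia})$ is largest when each variable places all of $z$ on one label. At most OPT chords then have both their row and their column chosen. Since $w_g\le1$, it follows that

$$w\cdot\ell\le z\Big(\sum_ew_e+\mathrm{OPT}\Big)+\sum_g\mathrm{exc}(P_g)\le2m\,\ell_{e_0}+M\nu+\sum_g\mathrm{exc}(P_g).$$

Thus (A.1) holds.

*The directed network.* Split each edge into parallel edges of capacity 1. Replace each of these by a node of capacity and cost 1, joined in both directions to its two ends. Give all other elements capacity and cost $\bar d+2m+1$. Within a budget of $2m+1$ these other elements never restrict the flow. The network is planar, has polynomial size, and has $q=u$.

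We conclude that $R_a=2m-\mathrm{OPT}$ in the continuous model and $R_a=2m-\mathrm{OPT}+1$ in the binary model. Taking $\eta'=\eta/2$ proves the first assertion.

Finally, all terminal distances in the upper bound are at most $4h$. With $\xi=1$, the case $\mathrm{OPT}=m$ therefore gives $F(m+1)\ge1/(4h)$. The case $\mathrm{OPT}\le\eta'm$ gives $R_a>m+1$. Either approximation guarantee distinguishes these cases when $\varepsilon=1/(8h\bar d)$, and $1/\varepsilon$ is polynomially bounded. □
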